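# Sharp Fluctuation Bounds for the Hybrid Viscosity Iterative Method with Decreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the $\varepsilon$-fluctuations of the Chen–Zhang scheme for fixed point, variational inequality and equilibrium problems, in the worst case over normalized data in Hilbert spaces. The averaging and resolvent parameters are constant, the viscosity weights are $\beta_n=\beta n^{-b}$ with $0<b\le1$, and the steps $\delta_n$ decrease regularly. For $\delta_n=\delta_1n^{-d}$ with $0<d<b$, and each fixed small $\varepsilon$, the count over $N$ iterations has exact order $N^{(b-d)/2}$. The lower bound comes from linear data whose orbits converge to the correct solution. When the contraction is a constant mapping, steps with a positive limit $\delta_\infty$ admit bounds independent of $N$ exactly when $\delta_n-\delta_\infty=O(\sqrt{\beta_n})$. For a constant contraction, the power steps above also admit such bounds if the operator is the gradient of a smooth convex function.

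## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the nearest point map. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the equilibrium problem and the variational inequality have the solution sets

$$\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{VI}(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

We call $A$ $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The bifunction always satisfies the usual conditions:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Its resolvent $Q_r$ sends $x$ to the point $u\in C$ with $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Nonexpansive mappings $T_j:C\to C$ and weights $\lambda_j$ generate the $W$-mappings of [2]:

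$$U_{n,n+1}=I,\qquad U_{n,j}=\lambda_jT_jU_{n,j+1}+(1-\lambda_j)I,\qquad W_n=U_{n,1}.$$

Put $\Omega=\bigcap_j\mathrm{Fix}(T_j)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(F)$.

In 2005, Iiduka and Takahashi [3] combined a Halpern iteration with projected forward steps whose sizes have bounded variation and stay away from zero. S. Takahashi and W. Takahashi [4] later gave a viscosity method for equilibrium problems. For a contraction $f:C\to C$, Chen and Zhang [1] considered

$$\begin{aligned}u_n&=Q_{r_n}x_n,\qquad z_n=P_C(u_n-\delta_nAu_n),\\ x_{n+1}&=\alpha_n\big(\beta_nf(x_n)+(1-\beta_n)x_n\big)+(1-\alpha_n)W_nz_n.\end{aligned}\tag{1.1}$$

Their distinctive hypothesis is that the steps $\delta_n$ vanish.

**Theorem A** (as stated in [1]). *Let $A$ be $\alpha$-inverse-strongly monotone and $\Omega\neq\emptyset$. Suppose that $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\liminf r_n>0$, $\sum|r_{n+1}-r_n|<\infty$, $0<\lambda_n\le\lambda<1$, $\sup\delta_n<2\alpha$ and $\delta_n\to0$. Then $x_n\to x^*$, where $x^*=P_\Omega f(x^*)$.*

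This statement needs an additional hypothesis, because it fails when $\delta_n=O(\beta_n)$; see Theorem 3.3(ii). Sulaver [5] found the corresponding thresholds for a scheme with vanishing resolvent parameters. We do not use Theorem A. Our question is how far its conclusion can be strengthened.

A rate of convergence valid for all normalized data is impossible, since $T_1$ may be arbitrarily close to the identity. Rates under error bounds are given in [6]. Without an error bound, the natural strengthening is a bound on oscillation. A sequence has $q$ *$\varepsilon$-fluctuations up to time $N$* if there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_q<t_q\le N\quad\text{with}\quad\|x_{s_i}-x_{t_i}\|\ge\varepsilon\ \text{ for all } i.$$

Jones, Ostrovskii and Rosenblatt [7] proved a square function inequality which gives $O(\varepsilon^{-2})$ fluctuations for the ergodic averages of a linear nonexpansive mapping. These averages are Halpern iterates. Avigad and Rute [8] treated uniformly convex spaces. For nonlinear Halpern-type and viscosity schemes, rates of metastability are known [9–11]. Kohlenbach and Safarik [12] showed that these are in general weaker than effective fluctuation bounds. We know of no earlier lower bound on the fluctuations caused by the step sizes of such a scheme.

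In this paper the parameters are

$$\alpha_n=a\in(0,1),\quad r_n=r>0,\quad 0<\lambda_n\le\lambda<1,\quad \beta_n=\beta n^{-b}\quad(0<\beta<1,\ 0<b\le1).\tag{1.2}$$

The steps $\delta_n\in(0,1]$ are nonincreasing, with limit $\delta_\infty$. They are *regular* in the sense that $\Delta_n=\delta_n-\delta_{n+1}$ satisfies, for some $K\ge1$,

$$K^{-1}\Delta_n\le\Delta_m\le K\Delta_n\qquad(n\le m\le2n).\tag{1.3}$$

Fix $k\in[0,1)$. We call the data *admissible* if $A$ is $1$-inverse-strongly monotone, $f$ is $k$-Lipschitz, and some $p\in\Omega$ satisfies $\|x_1-p\|\le1$ and $\|f(p)-p\|\le1$. Let $J(N,\varepsilon)$ be the largest number of $\varepsilon$-fluctuations of (1.1) up to time $N$, over all admissible data in all Hilbert spaces.

We show that $J$ is governed by

$$\theta_n=\frac{n\Delta_n}{\sqrt{\beta_n\delta_n}}.$$

For fixed small $\varepsilon$ and the usual power or logarithmic steps listed in Corollary 3.2, it has exact order $\theta_N$. For example, take $b=1$ and a constant $f$. A constant step gives a bounded number of fluctuations, whereas the slowly vanishing step $1/\log(n+2)$ gives order $\sqrt N/(\log N)^{3/2}$. Moreover, under (1.2) and (1.3), no vanishing steps give both convergence to $x^*$ for all admissible data and a uniform fluctuation bound.

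## 2. Preliminaries

Conditions (1.2) and (1.3) are in force from now on. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and the parameter sequences; a subscript marks any further dependence. Put $\gamma_n=a\beta_n$, so that $n\gamma_n\ge a\beta$ and

$$x_{n+1}=\gamma_nf(x_n)+(a-\gamma_n)x_n+(1-a)W_nz_n.\tag{2.1}$$

**Lemma 2.1** (see [2, 13]). *The mappings $Q_r$ and $W_n$ are well defined and nonexpansive, and they fix every $p\in\Omega$. For $l\ge n$ and $x\in C$,*
$$\|W_lx-W_nx\|\le\lambda^n\|U_{l,n+1}x-x\|\le2\lambda^n\|x-p\|.$$

**Lemma 2.2.**

(i) *We have $n\Delta_n\lesssim\delta_n$. For each $\kappa\in(0,1)$, each of $\{\beta_j\}$, $\{\delta_j\}$, $\{\Delta_j\}$, $\{\theta_j\}$ varies by a factor $O_\kappa(1)$ on $[\kappa n,n/\kappa]$.*

(ii) *$\{\theta_n\}$ is bounded if and only if $\sqrt{\delta_n}-\sqrt{\delta_\infty}=O(\sqrt{\beta_n})$.*

(iii) *For each $B\ge1$ there is $\kappa\in(0,1)$ such that every large $n$ has an index $n'\in[\kappa n,n)$ with*
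$$B\le\sum_{j=n'}^{n-1}\gamma_j\le B+1,\qquad n-n'\le(B+1)/\gamma_n.$$

*Proof.* By (1.3), $\delta_n-\delta_{2n}\asymp n\Delta_n$. Hence $n\Delta_n\lesssim\delta_n$, and $\delta_n-\delta_{2n}\lesssim n\Delta_{2n}\lesssim\delta_{2n}$. This gives (i). It also gives $\sqrt{\delta_n}-\sqrt{\delta_{2n}}\asymp\theta_n\sqrt{\beta_n}$, and summing along $n,2n,4n,\dots$ proves (ii). Part (iii) holds because $\gamma_j$ decreases and $a\beta/j\le\gamma_j\le1$. □

The next lemma compares projected steps of different sizes.

**Lemma 2.3.** *Let $A$ be $1$-inverse-strongly monotone, $p\in\mathrm{VI}(A,C)$, $v,v'\in C$ and $0<\delta'\le\delta\le1$. Put $z=P_C(v-\delta Av)$, $z'=P_C(v'-\delta'Av')$ and*
$$E=\|v-p\|^2-\|z-p\|^2,\qquad E'=\|v'-p\|^2-\|z'-p\|^2.$$
*Then $E,E'\ge0$ and*
$$\|z-z'\|^2\le\|v-v'\|^2+(\delta-\delta')\Big(2\|z-z'\|\sqrt{E'/\delta'}+E'/\delta'\Big).\tag{2.2}$$
*Suppose also that $\delta\le1/2$ and that $A=\nabla V$ on $C$, where $V:H\to\mathbb R$ is convex with $1$-Lipschitz gradient. Then*
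$$\|z-z'\|^2\le\|v-v'\|^2+(\delta-\delta')(2E+E'/\delta').\tag{2.3}$$

*Proof.* Since $P_C$ is firmly nonexpansive,
$$\|z-z'\|^2\le\langle(v-\delta Av)-(v'-\delta'Av'),z-z'\rangle.$$
Both $I-\delta A$ and $I-\delta'A$ are nonexpansive. Using either of them gives
$$\|z-z'\|^2\le\|v-v'\|^2+2(\delta-\delta')\langle Aw,z'-z\rangle\quad\text{for }w=v'\text{ and for }w=v.\tag{2.4}$$

Similarly,
$$\|z'-p\|^2\le\langle v'-p-\delta'(Av'-Ap),z'-p\rangle-\delta'\langle Ap,z'-p\rangle.$$
Inverse strong monotonicity now yields
$$E'\ge\delta'\|Av'-Ap\|^2+2\delta'\langle Ap,z'-p\rangle,$$
where both terms are nonnegative. The same argument shows $E\ge0$. As $\langle Ap,z-p\rangle\ge0$, we have
$$\langle Av',z'-z\rangle\le\|Av'-Ap\|\,\|z-z'\|+\langle Ap,z'-p\rangle.$$
Thus (2.4) with $w=v'$ proves (2.2).

In the gradient case, $p$ minimizes $V$ on $C$. Convexity and the descent lemma give
$$\langle Av,y-z\rangle\le V(y)-V(z)+\tfrac12\|v-z\|^2\qquad(y\in C).$$
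Take $y=p$ and use the projection inequality $E\ge\|v-z\|^2+2\delta\langle Av,z-p\rangle$. We get
$$E\ge(1-\delta)\|v-z\|^2+2\delta\big(V(z)-V(p)\big),$$
and likewise for $E'$. Taking $y=z'$ then gives $2\langle Av,z'-z\rangle\le E'/\delta'+2E$. Now apply (2.4) with $w=v$. □

For admissible data, put $R=1/(1-k)$. Since $kR+1=R$, induction shows that $x_n,u_n,z_n,W_nz_n$ and $f(x_n)$ all lie within distance $R$ of $p$. Define $E_n=\|u_n-p\|^2-\|z_n-p\|^2$, and for $n\le l$ define

$$D(n,l)=(\delta_n-\delta_l)\big(\sqrt{E_l/\delta_l}+E_l/\delta_l\big).$$

By the *gradient case* we mean that $A=\nabla V$ as in Lemma 2.3 and $\delta_\infty=0$. In that case we consider only $n$ with $\delta_n\le1/2$, and we use instead

$$D(n,l)=(\delta_n-\delta_l)(E_n+E_l/\delta_l).$$

**Lemma 2.4.** *For every interval $I$ of indices,*
$$\sum_{n\in I}E_n\lesssim1+\sum_{n\in I}\gamma_n.\tag{2.5}$$
*For $n\le l$,*
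$$\|x_{n+1}-x_{l+1}\|^2\le(1-(1-k)\gamma_n)\|x_n-x_l\|^2+O\big(\gamma_n-\gamma_l+\gamma_n^2+D(n,l)\big).\tag{2.6}$$
*If $f\equiv\bar u$ and $\varphi_n=\|\bar u-x_n\|^2$, then also*
$$\|x_{n+1}-x_{l+1}\|^2\le(1-\gamma_n)\|x_n-x_l\|^2+\gamma_n(\varphi_l-\varphi_n)+O\big(\gamma_l+\gamma_n^2+D(n,l)\big).\tag{2.7}$$

*Proof.* By (2.1) and convexity,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\gamma_nR^2-(1-a)E_n.$$
Summation gives (2.5).

Put $v_2=x_n-x_l$ and $v_3=W_nz_n-W_lz_l$. Lemmas 2.1 and 2.3, together with $\lambda^n\lesssim\gamma_n^2$, give
$$\|v_3\|^2\le\|v_2\|^2+O\big(\gamma_n^2+D(n,l)\big).\tag{2.8}$$
We have
$$x_{n+1}-x_{l+1}=\gamma_n\big(f(x_n)-f(x_l)\big)+(a-\gamma_n)v_2+(1-a)v_3+(\gamma_n-\gamma_l)\big(f(x_l)-x_l\big).$$
The first three coefficients are positive and sum to one, so (2.6) follows from convexity and (2.8).

If $f\equiv\bar u$, put $v_1=\bar u-x_l$. Then
$$x_{n+1}-x_{l+1}=\gamma_nv_1+(a-\gamma_n)v_2+(1-a)v_3-\gamma_lv_1.$$
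The squared norm of the sum of the first three terms equals
$$\begin{aligned}&\gamma_n\varphi_l+(a-\gamma_n)\|v_2\|^2+(1-a)\|v_3\|^2\\&\quad-\gamma_n(a-\gamma_n)\varphi_n-\gamma_n(1-a)\|v_1-v_3\|^2-(a-\gamma_n)(1-a)\|v_2-v_3\|^2.\end{aligned}$$
Here $\|v_1-v_3\|^2\ge\varphi_n-O(\|v_2-v_3\|)$ and $a-\gamma_n\ge a(1-\beta)$. Completing the square in $\|v_2-v_3\|$ bounds the second line by $-\gamma_n\varphi_n+O(\gamma_n^2)$. With (2.8), this proves (2.7). □

**Lemma 2.5.** *For each $\varepsilon>0$ there are $c_\varepsilon\in(0,1]$ and $n_\varepsilon$, independent of the admissible data, such that*
$$\|x_n-x_{n+h}\|<\varepsilon\qquad\text{if }n\ge n_\varepsilon\text{ and }0\le h\le\frac{c_\varepsilon n}{1+\theta_n}.$$
*In the gradient case this holds for $0\le h\le c_\varepsilon n$.*

*Proof.* Choose $B\ge1$ with $4R^2e^{-(1-k)B}\le\varepsilon^2/2$, and take $n'$ from Lemma 2.2(iii). Let $h\le n$, and apply (2.6) to the pairs $(j,j+h)$ with $n'\le j<n$. Summing over these $j$,
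$$\|x_n-x_{n+h}\|^2\le\frac{\varepsilon^2}2+O\Big(\sum_j\big(\gamma_j-\gamma_{j+h}+\gamma_j^2+D(j,j+h)\big)\Big).$$

All indices lie in $[\kappa n,2n]$. Therefore
$$\gamma_j-\gamma_{j+h}\lesssim_B\gamma_jh/n,\qquad\delta_j-\delta_{j+h}\lesssim_Bh\Delta_n,\qquad\sum_j\gamma_j^2\lesssim_B\gamma_n.$$
By (2.5), both $\sum_jE_j$ and $\sum_jE_{j+h}$ are $O_B(1)$. The Cauchy–Schwarz inequality then gives $\sum_j\sqrt{E_{j+h}}\lesssim_B\gamma_n^{-1/2}$. Hence
$$\sum_jD(j,j+h)\lesssim_Bh\Delta_n\Big(\frac1{\sqrt{\gamma_n\delta_n}}+\frac1{\delta_n}\Big)\lesssim\frac hn(1+\theta_n).$$
In the gradient case the square root term is absent, and the bound is $O_B(h/n)$. It remains to choose $c_\varepsilon$ small and $n_\varepsilon$ large. □

## 3. Fluctuation Theorems

**Theorem 3.1.** *Assume (1.2) and (1.3). There are $\varepsilon_0,c_0,c_1>0$, depending only on the parameters, such that for $0<\varepsilon\le\varepsilon_0$ and all $N$,*
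$$c_0\max_{n\le N}\theta_n-c_1\ \le\ J(N,\varepsilon)\ \lesssim_\varepsilon\ \sum_{j\ge0,\ 2^j\le N}(1+\theta_{2^j}).\tag{3.1}$$
*The upper bound holds for every $\varepsilon>0$. The lower bound is attained with $C=H$ of finite dimension $O(N^b)$, $F=0$, $f\equiv x_1$, linear $A$ and $T_1$, and $T_j=I$ for $j\ge2$. For these data $\Omega=\{0\}$ and $x_n\to0=x^*$.*

*Proof.* By Lemma 2.5, an $\varepsilon$-fluctuation $(s,t)$ with $s\ge n_\varepsilon$ satisfies $t-s>c_\varepsilon s/(1+\theta_s)$. Thus $O_\varepsilon(1+\theta_{2^j})$ fluctuations start in $[2^j,2^{j+1})$. This proves the upper bound.

For the lower bound we may assume $\Delta_n>0$ for all $n$, since otherwise (1.3) forces $\theta_n\equiv0$. By Lemma 2.2(i), it suffices to produce $c\theta_M-1$ fluctuations of a fixed size up to time $4M$, for a fixed $c>0$ and every large $M$.

The idea is as follows. One coordinate, sustained by $f$, feeds a long shift register. At each iteration $A$ turns every entry of the register through an angle proportional to $\delta_n$. A constant step would produce a stationary pattern of phases, but a drifting step makes that pattern turn. Shifts are a standard source of lower bounds for fixed point iterations (see [14]); here we couple one to a rotation.

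*Step 1. The data.* Fix an integer $m\ge1/((1-a)\lambda_1)$. Let $\eta\in(0,1)$ be a small constant, to be chosen below. Implied constants in Steps 1–3 do not depend on $\eta$. Put
$$\gamma=\gamma_{4M},\qquad L=\lfloor\eta/\gamma\rfloor,\qquad\omega=\sqrt{\gamma/\delta_M},\qquad\zeta=\frac{\mathrm i\omega}{1+\mathrm i\omega}.$$
Since $1/\gamma\lesssim M$, we can require $\eta$ to be so small that $L\le M/(2m)$. We take $M$ so large that $L\ge\eta/(2\gamma)$.

On the real Hilbert space $H=C=\mathbb R\times\mathbb C^L$, define
$$\begin{aligned}S(\xi,y(1),\dots,y(L))&=\big(\sqrt{1-\gamma}\,\xi,\ \sqrt\gamma\,\xi,\ y(1),\dots,y(L-1)\big),\\ A(\xi,y)&=(0,\zeta y).\end{aligned}$$
The mapping $S$ is nonexpansive and fixes only $0$. Since $\operatorname{Re}\zeta=|\zeta|^2$, the operator $A$ is $1$-inverse-strongly monotone, and $|1-\delta_n\zeta|\le1$. Set
$$T_1=I+\frac{S-I}{m(1-a)\lambda_1},\qquad T_j=I\ \ (j\ge2),\qquad F=0,\qquad f\equiv x_1=(1,0).$$
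These data are admissible, with $\Omega=\{0\}$.

All the $W_n$ equal one mapping $W$, given by $(1-a)W=(1-a-1/m)I+S/m$. It is a proper convex combination of $I$ and $S$, so $\|Wx\|<\|x\|$ for $x\ne0$. In finite dimension this means $\|W\|<1$. Hence
$$\|x_{n+1}\|\le\gamma_n+\big(a+(1-a)\|W\|\big)\|x_n\|,$$
and $x_n\to0$.

We record the estimates that will be used. For $M\le n\le4M$, we have $\gamma_n\asymp\gamma$ and
$$\omega\delta_n\le\sqrt\gamma,\qquad\delta_n|\zeta|\le\sqrt\gamma,\qquad\delta_n|\zeta-\mathrm i\omega|\le\delta_n\omega^2\le\gamma,\qquad\omega\Delta_M\lesssim\frac{\sqrt\gamma}M\lesssim\gamma^{3/2}.\tag{3.2}$$

*Step 2. The recursion.* Write $x_n=(\xi_n,y_n)$. Then
$$\xi_{n+1}=\gamma_n+(1-\gamma_n-\chi)\xi_n,\qquad\chi=\big(1-\sqrt{1-\gamma}\big)/m\le\gamma.$$
The coefficient of $\xi_n$ is nonnegative, and $\chi\le\gamma_n$ for $n\le4M$. Hence $1/2\le\xi_n\le1$ for $n\le4M$, and $\xi_n/\xi_{n+1}=1+O(\gamma)$ for $M\le n<4M$.

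Put
$$\mu_n=a+(1-a-1/m)(1-\delta_n\zeta),\qquad\nu_n=(1-\delta_n\zeta)/m.$$
Both $|\mu_n|$ and $|\mu_n-\gamma_n|$ are at most $1-1/m$, and $|\nu_n|\le1/m$. The register satisfies
$$\begin{aligned}y_{n+1}(1)&=(\mu_n-\gamma_n)y_n(1)+\sqrt\gamma\,\xi_n/m,\\ y_{n+1}(j)&=(\mu_n-\gamma_n)y_n(j)+\nu_ny_n(j-1)\qquad(2\le j\le L).\end{aligned}$$
By induction, $|y_n(j)|\le\sqrt\gamma$ for $n\le4M$.

Let $w_n(j)=y_n(j)/(\sqrt\gamma\,\xi_n)$ and $w_n(0)=1$. Then $|w_n(j)|\le2$, and for $M\le n<4M$,
$$w_{n+1}(j)=\mu_nw_n(j)+\nu_nw_n(j-1)+O(\rho_j),\tag{3.3}$$
where $\rho_1=\sqrt\gamma$ and $\rho_j=\gamma$ for $j\ge2$.

*Step 3. An approximate solution.* Put $\omega'=(1-a)\omega$. For $2M\le n\le4M$ and $0\le j\le L$, define
$$Y_n(j)=\exp\Big(-\mathrm i\omega'\sum_{s=n-mj}^{n-1}\delta_s\Big).$$
Every index $s$ here lies in $[M,4M]$. For $j\ge1$ and $n<4M$, (3.2) gives
$$\begin{aligned}Y_{n+1}(j)/Y_n(j)&=1+\mathrm i\omega'(\delta_{n-mj}-\delta_n)+O(\gamma),\\ Y_n(j-1)/Y_n(j)&=1+\mathrm i\omega'm\,\delta_{n-mj}+O(\gamma),\\ \mu_n+\nu_n&=1-\mathrm i\omega'\delta_n+O(\gamma),\\ \nu_n&=1/m+O(\sqrt\gamma).\end{aligned}$$
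Consequently $Y_{n+1}(j)=\mu_nY_n(j)+\nu_nY_n(j-1)+O(\gamma)$.

Let $e_n(j)=|w_n(j)-Y_n(j)|$. Then $e_n(0)=0$ and $e_{2M}(j)\le3$. Comparison with (3.3) gives a constant $K_1$ such that
$$e_{n+1}(j)\le\Big(1-\frac1m\Big)e_n(j)+\frac1m\,e_n(j-1)+K_1\rho_j.$$
Induction on $n$ yields
$$e_n(j)\le mK_1\big(\sqrt\gamma+\gamma j\big)+3\cdot2^j\Big(1-\frac1{2m}\Big)^{n-2M}.$$
For $n\ge3M$ the last term is at most $3(2/e)^{M/(2m)}$, because $j\le M/(2m)$. Put $K_2=2mK_1$. For all sufficiently large $M$ we obtain
$$|w_n(j)-Y_n(j)|\le K_2\eta\qquad(3M\le n\le4M,\ 1\le j\le L).\tag{3.4}$$
Now fix $\eta$ so that also $K_2\eta\le1/(64K^4)$.

*Step 4. Counting.* Put
$$X=K^2\omega'mL\Delta_M,\qquad h=\lfloor1/X\rfloor.$$
By (3.2), $X\lesssim\sqrt\gamma$. So for large $M$ we have $h\ge1$ and $1/2\le hX\le1$.

Suppose that $3M\le n<n+h\le4M$. Then $Y_{n+h}(j)/Y_n(j)=e^{\mathrm i\psi}$, where
$$\psi=\omega'\sum_{s=n}^{n+h-1}(\delta_{s-mj}-\delta_s).$$
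On $[M,4M]$ we have $K^{-2}\Delta_M\le\Delta_s\le K^2\Delta_M$. For $L/2\le j\le L$ it follows that $1/(4K^4)\le\psi\le1$, and hence
$$|Y_{n+h}(j)-Y_n(j)|\ge1/(8K^4).$$

For complex numbers $Y,Y'$ of modulus one and $\xi,\xi'\ge1/2$,
$$|\xi Y-\xi'Y'|^2=(\xi-\xi')^2+\xi\xi'|Y-Y'|^2\ge\tfrac14|Y-Y'|^2.$$
Together with (3.4), this gives
$$|y_{n+h}(j)-y_n(j)|\ge\sqrt\gamma\Big(\frac1{16K^4}-2K_2\eta\Big)\ge\frac{\sqrt\gamma}{32K^4}.$$
There are at least $L/2\ge\eta/(4\gamma)$ such indices $j$. Therefore
$$\|x_{n+h}-x_n\|\ge\varepsilon_0:=\frac{\sqrt\eta}{64K^4}.$$

Taking $n=3M,3M+h,\dots$ produces $\lfloor M/h\rfloor\ge MX-1$ fluctuations of size $\varepsilon_0$. Finally,
$$MX\gtrsim\eta\,\frac{M\Delta_M}{\sqrt{\gamma\delta_M}}\ge\eta\,\theta_M.$$
This completes the proof. □

In each case of the following corollary, the sum in (3.1) is comparable to its last term.

**Corollary 3.2.** *Assume (1.2), and fix $0<\varepsilon\le\varepsilon_0$. As $N\to\infty$, the exact order of $J(N,\varepsilon)$ is as follows, for steps with values in $(0,1]$.*

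| Steps $\delta_n$ | Order of $J(N,\varepsilon)$ |
|---|---|
| $\delta_1n^{-d}$, with $0<d<b$ | $N^{(b-d)/2}$ |
| $1/\log(n+2)$ | $N^{b/2}(\log N)^{-3/2}$ |
| $\delta_\infty+\delta'n^{-d}$, with $\delta_\infty,\delta'>0$ and $0<d<b/2$ | $N^{b/2-d}$ |

The third row shows that the effect persists for steps of bounded variation that stay away from zero.

We say that a class of admissible data has *uniformly bounded fluctuations* if, for each $\varepsilon>0$, one finite number bounds the $\varepsilon$-fluctuations of all its orbits over all time.

**Theorem 3.3.** *Assume (1.2) and (1.3), and let $\mathcal D$ be the class of admissible data with constant $f$.*

(i) *If $\delta_\infty>0$, then $\mathcal D$ has uniformly bounded fluctuations if and only if $\delta_n-\delta_\infty=O(\sqrt{\beta_n})$.*

(ii) *If $\delta_\infty=0$ and $\mathcal D$ has uniformly bounded fluctuations, then $\delta_n=O(\beta_n)$. Whenever $\delta_n=O(\beta_n)$, some orbit in $\mathcal D$ fails to converge to $x^*$.*

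(iii) *If $\delta_n=\delta_1n^{-d}$ with $0<d<b$, then the data in $\mathcal D$ for which $A$ is the gradient of a convex function on $H$ with $1$-Lipschitz gradient have uniformly bounded fluctuations.*

*Proof.* Necessity in (i) and the first assertion of (ii) follow from Theorem 3.1 and Lemma 2.2(ii).

For the rest of (ii), suppose that $(1-a)\delta_n\le\tau\gamma_n$ for all $n$. Take $C=H=\mathbb R$, $F=0$, $A=T_j=I$ and $f\equiv x_1=1$; compare [5, Example 5.3]. Then $x^*=0$, whereas
$$x_{n+1}=\gamma_n+\big(1-\gamma_n-(1-a)\delta_n\big)x_n$$
gives $x_n\ge1/(1+\tau)$ by induction.

We prove sufficiency in (i) and assertion (iii) together. The argument adapts the monotonicity of the distance to the anchor along Browder's implicit path, which is used quantitatively in [9]. In both cases Lemma 2.5 holds for $0\le h\le c_\varepsilon n$, after decreasing $c_\varepsilon$ if necessary. Put
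$$G(t)=\inf_{j\ge t}\varphi_j.$$
This function is nondecreasing, with values in $[0,4R^2]$.

We claim that for every $\eta>0$ there are $\kappa\in(0,1)$ and $\Lambda\ge1$, independent of the data, such that
$$\|x_n-x_l\|^2\le\varphi_l-G(\kappa n)+\eta\qquad(n\ge\Lambda,\ l\ge\Lambda n).\tag{3.5}$$

Let $\sigma>0$ be small, and choose $B\ge1$ with $e^{-B}\le\sigma$. Take $\kappa$ and $n'$ from Lemma 2.2(iii), and put $q=n-n'\lesssim_\sigma1/\gamma_n$. If $\Lambda$ is large, then $q\le c_\sigma l$, and every $x_s$ with $l\le s\le l+c_\sigma l$ is within $\sigma$ of $x_l$.

By (2.5), the sum of $E_s$ over $[l,2l]$ is $O(l\gamma_l)$. The interval $[l,l+c_\sigma l)$ contains $\lfloor c_\sigma l/q\rfloor$ consecutive blocks of $q$ indices, starting at $l$. One of them, say $\{j+h:n'\le j<n\}$, therefore satisfies
$$Z:=\sum_jE_{j+h}\lesssim_\sigma q\gamma_l\lesssim_\sigma\gamma_l/\gamma_n.$$

Iterate (2.7) along the pairs $(j,j+h)$. We have $\varphi_j\ge G(\kappa n)$, $\varphi_{j+h}\le\varphi_l+O(\sigma)$ and $\prod_j(1-\gamma_j)\le\sigma$. Replacing $x_{n+h}$ by $x_l$ costs a further $O(\sigma)$. Thus
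$$\|x_n-x_l\|^2\le\varphi_l-G(\kappa n)+O(\sigma)+O_\sigma\Big(\frac{\gamma_l}{\gamma_n}+\gamma_n+\sum_jD(j,j+h)\Big).$$

In case (i), $\delta_j-\delta_{j+h}\lesssim_\sigma\sqrt{\gamma_n}$ and $\delta_{j+h}\ge\delta_\infty$, so
$$\sum_jD(j,j+h)\lesssim_\sigma\sqrt{\gamma_n}\big(\sqrt{qZ}+Z\big)\lesssim_\sigma(n/l)^{b/2}.$$
In case (iii), $\sum_jE_j\lesssim_\sigma1$, so
$$\sum_jD(j,j+h)\lesssim_\sigma\delta_n(1+Z/\delta_l)\lesssim_\sigma\delta_n+(n/l)^{b-d}.$$
Choosing first $\sigma$ and then $\Lambda$ proves (3.5).

Now take $\eta=\varepsilon^2/8$, and let $(s,t)$ be an $\varepsilon$-fluctuation with $s\ge\max\{\Lambda,n_\varepsilon\}$. For every $l\ge\Lambda t$, one of $x_s,x_t$ is at distance at least $\varepsilon/2$ from $x_l$. Applying (3.5) and taking the infimum over $l$ gives
$$G(\Lambda t)-G(\kappa s)\ge\varepsilon^2/8.\tag{3.6}$$

Lemma 2.5 also gives $t>(1+c_\varepsilon)s$. Choose an integer $\nu$ with $\kappa(1+c_\varepsilon)^{\nu-1}\ge\Lambda$. If we keep every $\nu$th such fluctuation, the intervals $[\kappa s,\Lambda t]$ do not overlap. By (3.6), at most $32R^2/\varepsilon^2$ are kept. The resulting bound is independent of the data. □

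The examples of Theorem 3.1 can be assembled into one orbit.

**Corollary 3.4.** *Assume (1.2) and (1.3), and suppose that $\{\theta_n\}$ is unbounded. This holds, in particular, if $\delta_n\to0$ and $\beta_n/\delta_n\to0$. Let $\Psi:(0,1]\to\mathbb N$ be any nonincreasing function. Then there are admissible data in $\ell^2$, with linear $A,T_j$ and constant $f$, whose orbit converges strongly to $x^*$ and has at least $\Psi(\varepsilon)$ $\varepsilon$-fluctuations for every $0<\varepsilon\le\varepsilon_0/2$.*

*Proof.* The particular case follows from Lemma 2.2(ii). For each $i\ge1$, choose an example from Theorem 3.1 whose orbit $\{x_n^{(i)}\}$ has at least $\Psi(2^{-i-1}\varepsilon_0)$ fluctuations of size $\varepsilon_0$. Take the orthogonal sum of the operators, with $f\equiv x_1=(2^{-i}x_1^{(i)})_i$.

By linearity the orbit is $(2^{-i}x_n^{(i)})_i$. It converges to $0=x^*$ by dominated convergence. If $2^{-i-1}\varepsilon_0<\varepsilon\le2^{-i}\varepsilon_0$, its $i$th component supplies the required fluctuations. □

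Taking $\Psi(\varepsilon)=\lceil e^{1/\varepsilon}\rceil$ gives a convergent orbit with infinite variation of every finite order. In all these examples $I-A$ is nonexpansive and $C=H$. So when $\delta_1<1$ and $\delta_n\to0$, they also apply to the scheme for strict pseudocontractions in [1, Theorem 3.2].

**Remark 3.5.** The dimension of our examples grows with $N$, and we have not determined the dependence of $J$ on $\varepsilon$. For general regular steps, the two sides of (3.1) can differ by a factor of order $\log N$. The positive assertions of Theorem 3.3 are proved only for constant $f$, whereas the upper bound of Theorem 3.1 covers all admissible data.

## References

[1] Y.-A. Chen and Y.-P. Zhang, "Hybrid viscosity iterative method for fixed point, variational inequality and equilibrium problems," *Fixed Point Theory and Applications*, vol. 2010, Article ID 264628, 2010.

[2] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

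[3] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Analysis*, vol. 61, pp. 341–350, 2005.

[4] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[5] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

[6] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

[7] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, pp. 267–305, 1996.

[8] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces," *Ergodic Theory and Dynamical Systems*, vol. 35, pp. 1009–1027, 2015.

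[9] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[10] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," *Journal of Mathematical Analysis and Applications*, vol. 507, Article ID 125823, 2022.

[11] H. Cheval, "Quantitative metastability of the Tikhonov-Mann iteration for countable families of mappings," arXiv:2406.03429.

[12] U. Kohlenbach and P. Safarik, "Fluctuations, effective learnability and metastability in analysis," *Annals of Pure and Applied Logic*, vol. 165, pp. 266–304, 2014.

[13] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[14] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.
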